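```latex
\documentclass[11pt]{article}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hc}{\mathcal H}

\begin{document}
\title{\textbf{Exact Sample Size Limits for Mean-Reverting Portfolio Models with Semidefinite Autocovariance Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The portmanteau criterion and crossing statistics measure the mean reversion of a portfolio through the empirical autocovariance matrices of its assets. The resulting objective is convex when these matrices are positive semidefinite, and this is the standing assumption in the model of Mousavi and Michailidis. We ask how many observations are needed before any data set can satisfy it. For $n$ assets and lags $1,\dots,q$, the answer is exactly $n(q+1)+1$ whenever $n$ is odd or $q\le 2n+1$. In all other cases it differs from this number by less than $(q+1)/(2n+2)$. Strict definiteness costs at most one further observation when $n\ge2$. Omitting lag one, as the portmanteau model does, raises the admissible number of assets by a factor approaching two, and we find the exact limit for even $q$. Beyond these limits, we show that $T$ observations force some portfolio to have a negative autocorrelation of size about $n/(2T)$, and an arithmetic construction attains this within a factor of two. The analysis extends to sparse sets of lags, where it yields a subspace version of the Furstenberg--S\'ark\"ozy theorem. Finally, we characterize the lag weights that make the quartic objective convex for every data set.
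\end{abstract}

\section{Introduction}

A mean-reverting portfolio is usually selected by making its empirical autocovariances small. Given observations $\xi_1,\dots,\xi_T\in\R^n$ of $n$ asset prices, with $T\ge q+2$, let
\[
\Gamma_s:=\frac1{T-s-1}\sum_{t=1}^{T-s}\tilde\xi_t\tilde\xi_{t+s}^\top,\qquad
\tilde\xi_t:=\xi_t-\frac1T\sum_{u=1}^T\xi_u,\qquad
A_s:=\frac{\Gamma_s+\Gamma_s^\top}2
\]
for $0\le s\le q$. Building on Cuturi and d'Aspremont \cite{CA}, Mousavi and Michailidis \cite{MM} study the problem
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\min_{x\in\R^n}\quad&\alpha\,x^\top A_1x+\gamma\sum_{s=2}^q(x^\top A_sx)^2\\
\textrm{subject to}\quad&x^\top A_0x\ge\phi,\quad x^\top x=1,\quad\text{and}\quad\|x\|_0\le k.
\end{aligned}
\end{equation}
For $\gamma>0$, the choice $\alpha=1$ gives the crossing statistics model and $\alpha=0$ gives the portmanteau model. Their formulation and main convergence theorem assume
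\begin{equation}\label{A}\tag{$A$}
A_0\succ0\qquad\text{and}\qquad A_s\succeq0\quad\text{for }s=1,\dots,q,
\end{equation}
which makes the objective convex. They treat indefinite matrices in an extension that needs further hypotheses.

If the $A_s$ were unrelated, (\ref{A}) would place no restriction on $n$, $q$ and $T$. However, they are all computed from one sample path. This raises the question studied here: \emph{how long must a sample be for (\ref{A}) to be possible at all?} The condition $A_0\succ0$ alone requires $T\ge n+1$. We show that every lag costs another $n$ observations, so that the minimal length is
\[
T=n(q+1)+1
\]
whenever $n$ is odd or $q\le2n+1$. No probabilistic model is involved. In every shorter sample with $A_0\succ0$, one fixed positive combination of $A_1,\dots,A_q$ has a negative eigenvalue.

We have not found this question in the literature. The closest results are of three kinds. (i) For one series, the sample autocorrelations at all positive lags sum to $-1/2$, so one of them is negative \cite{Per,Has}. This does not locate a negative value among the first few lags. (ii) For a single lag, eigenvalue interlacing bounds the serial correlations available in a subspace, as in the work of Durbin and Watson \cite{DW}. Applied to each lag separately, it gives no obstruction until $n$ is about $T/2$. (iii) The spectra of the $A_s$ are understood asymptotically for linear processes \cite{WAP}, but such results describe typical samples from a model rather than all samples.

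Our method is a subspace form of Cvetkovi\'c's inertia bound for independent sets in graphs \cite{Cve}. The lag weights are the coefficients of the extremal polynomial in Babenko's theorem \cite{Bab}, which states that a trigonometric polynomial of degree $q$ with mean zero is nonnegative on at least a fraction $1/(q+1)$ of the circle. With Szeg\H{o}'s limit theorem, this polynomial would give $n\le(1+o(1))T/(q+1)$ for fixed $q$. We obtain the exact count for finite $T$ and show that it is attained. The delicate step is the subtraction of the sample mean, whose effect depends on the parity of $n$.

We also determine, within a factor of two, how badly (\ref{A}) must fail when the sample is too short. Over a wide range of $q$, the smallest possible violation is of order $n/T$ and does not grow with the number of lags. The same viewpoint gives limits for the portmanteau model and for arbitrary sets of lags.

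\textbf{Organization.}
Section \ref{sec:main} reduces the question to one about subspaces and states the results. Section \ref{sec:num} evaluates them for pools of realistic size, and Section \ref{sec:con} lists what remains open. The Appendix contains the proofs.

\textbf{Notation.}
Let $[q]:=\{1,\dots,q\}$. Vectors $v\in\R^T$ are extended by zero outside $[T]$, and
\[
r_s(v):=\sum_tv_tv_{t+s},\qquad \hat v(\omega):=\sum_tv_te^{-it\omega},\qquad
\Hc_T:=\Big\{v\in\R^T\ \Big|\ \sum_tv_t=0\Big\}.
\]
The Euclidean norm is $\|\cdot\|$, and $\|x\|_0$ counts the nonzero entries of $x$.

\section{Sample Size Limits for Statistical Proxy-based Portfolio Models}\label{sec:main}

We first introduce the statistic that certifies the failure of (\ref{A}), and then derive its consequences for each model.

\subsection{Details of the Reduction and the Sine-Weighted Statistic}

Let $X\in\R^{T\times n}$ have rows $\tilde\xi_t^\top$, and put $R_s:=(T-s-1)A_s$. The centered value of the portfolio $x$ is the series $Xx\in\Hc_T$, and
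\[
x^\top R_sx=r_s(Xx).
\]
The column space of $X$ has dimension $n$ exactly when $A_0\succ0$, and every $n$-dimensional subspace of $\Hc_T$ is the column space of some sample. For a set $D$ of positive integers, define
\[
\nu(T,D):=\max\{\dim V\mid V\subseteq\Hc_T\text{ is a subspace on which }r_s\ge0\text{ for all }s\in D\}.
\]
Thus (\ref{A}) is possible if and only if $n\le\nu(T,[q])$. Padding with zeros shows that $\nu$ is nondecreasing in $T$.

There is a simple lower bound. If no two elements of $B\subseteq[T]$ differ by an element of $D$, then each $r_s$ with $s\in D$ vanishes on the vectors supported in $B$. Hence
\begin{equation}\label{eq:set}
\nu(T,D)\ge|B|-1.
\end{equation}
For the upper bound, let
\[
N:=q+1,\qquad\theta:=\frac\pi N,\qquad m:=\Big\lceil\frac TN\Big\rceil,\qquad
Q(v):=\sum_{s=1}^q\sin(s\theta)\,r_s(v).
\]
The weights are positive, so (\ref{A}) implies $Q\ge0$ on the column space of $X$. We call the pair $(T,q)$ \emph{regular} if
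\[
m\text{ is odd}\qquad\text{or}\qquad2(m+1)(mN+1-T)\ge N.
\]
Every pair with $(q+1)^2\le2T$ is regular, because then $N\le2m$.

\begin{lemma}\label{lem:key}
Let $T,q\ge1$.
\begin{itemize}
\item[(i)] A subspace of $\R^T$ on which $Q\ge0$ has dimension at most $m$.
\item[(ii)] If $(T,q)$ is regular, a subspace of $\Hc_T$ on which $Q\ge0$ has dimension at most $m-1$. Equivalently, $Q$ is negative definite on a subspace of $\Hc_T$ of dimension $T-m$.
\end{itemize}
\end{lemma}

The set $B=\{1,N+1,2N+1,\dots\}\cap[T]$ has $m$ elements. Therefore the lemma and (\ref{eq:set}) give
\begin{equation}\label{eq:nu}
\nu(T,[q])=m-1=\Big\lfloor\frac{T-1}{q+1}\Big\rfloor\qquad\text{for every regular pair }(T,q).
\end{equation}

\subsection{Sample Size Analysis}

\textbf{Analysis of the Crossing Statistics Model.}
Let $T_*(n,q)$ be the least length of a sample of $n$ assets that satisfies (\ref{A}). Our main result is the following.

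\begin{theorem}\label{thm:main}
Let $n,q\ge1$.
\begin{itemize}
\item[(i)] If $n$ is odd or $q\le2n+1$, then $T_*(n,q)=n(q+1)+1$. In all cases,
\[
0\le n(q+1)+1-T_*(n,q)<\frac{q+1}{2n+2}.
\]
\item[(ii)] There is a sample with $A_0,A_1,\dots,A_q\succ0$ if $n$ is even and $T\ge n(q+1)+1$, or if $n\ge3$ is odd and $T\ge n(q+1)+2$.
\item[(iii)] Let $n$ be odd and $T=n(q+1)+1$. Every sample satisfying (\ref{A}) has a portfolio whose centered value is $(-1)^j$ at time $1+j(q+1)$, for $j=0,\dots,n$, and zero at all other times. In particular, $A_1,\dots,A_q$ are all singular.
\end{itemize}
\end{theorem}

The samples behind (\ref{eq:set}) have $A_1=\dots=A_q=0$. Part (ii) shows that the limit does not rest on such degenerate data, since (\ref{A}) holds on an open set of samples at most one observation later. Part (iii) shows that this extra observation is needed for odd $n$.

Lemma \ref{lem:key} also applies to each support allowed by the sparsity constraint, and it yields a second threshold near $n=qT/(q+1)$.

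\begin{corollary}\label{cor}
Let $(T,q)$ be regular and $1\le n\le T-1$.
\begin{itemize}
\item[(i)] If $A_0\succ0$ and $m\le k\le n$, then every $k\times k$ principal submatrix of $\sum_{s=1}^q\sin(s\theta)R_s$ has at least $k-m+1$ negative eigenvalues.
\item[(ii)] Every sample with $A_0\succ0$ has a portfolio $x\ne0$ with $x^\top A_sx=0$ for all $s\in[q]$ if and only if $n>T-m$.
\end{itemize}
\end{corollary}

In particular, once $k(q+1)\ge T$, the assumption fails on every support of size $k$.

\textbf{Analysis of the Portmanteau Model.}
When $\alpha=0$, only the lags $2,\dots,q$ enter (\ref{P}). Removing this one lag changes the limit substantially.

\begin{theorem}\label{thm:port}
For $q\ge2$,
\[
\nu(T,\{2,\dots,q\})\ge\Big\lceil\frac T{q+2}\Big\rceil+\Big\lceil\frac{T-1}{q+2}\Big\rceil-1.
\]
Equality holds if $q$ is even and $(q+2)^2\le4(T-1)$.
\end{theorem}

For odd $q$, the theorem applied to $q-1$ gives an upper bound, which exceeds the lower bound by a factor of about $(q+2)/(q+1)$.

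\textbf{Analysis of the Unavoidable Violation.}
When (\ref{A}) is impossible, one may hope that it holds approximately. We measure the smallest possible failure by
\[
\delta(n,q,T):=\min_X\ \max_{s\in[q]}\ \max_{x\ne0}\ \Big(-\frac{x^\top R_sx}{x^\top R_0x}\Big),
\]
where the minimum is over samples with $A_0\succ0$. Every such sample contains a portfolio whose autocorrelation at some lag in $[q]$ is at most $-\delta(n,q,T)$.

\begin{theorem}\label{thm:viol}
Let $h\ge2$ be an integer.
\begin{itemize}
\item[(i)] If $q\ge h-1$ and $n>2\lceil(T-2)/(h+1)\rceil$, then $\delta(n,q,T)\ge1/h$.
\item[(ii)] Suppose that $2h+1$ is prime and $P$ is a prime greater than $h$. If $n\le2P-q$ and $T\ge(2h+1)P$, then $\delta(n,q,T)\le1/h$.
\end{itemize}
Consequently, if $T/n\to\infty$, $q\ge3T/n$ and $q=o(n)$, then
\begin{equation}\label{eq:asym}
\Big(\frac12-o(1)\Big)\frac nT\le\delta(n,q,T)\le(1+o(1))\frac nT.
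\end{equation}
\end{theorem}

For comparison, the eigenvalues of $A_s$, $s\ge1$, for standard white noise are of the much larger order $\sqrt{n/T}$ \cite{WAP}. Part (i) uses the linear programming polynomial of the regular polygon, in the sense of \cite{DGS}. Part (ii) places Fej\'er weights on the harmonics of many base frequencies. These harmonics are kept disjoint by a device familiar from splittings of cyclic groups \cite{SS}.

\textbf{Extension to General Sets of Lags.}
A natural response to (\ref{eq:nu}) is to use nonconsecutive lags. How much this helps depends on their arithmetic. With odd lags only, (\ref{eq:set}) permits about $T/2$ assets, however many lags are used. Other thin sets still force $n=o(T)$.

\begin{theorem}\label{thm:sets}
\begin{itemize}
\item[(i)] For every finite $D$, we have $\nu(T,D)\ge\lfloor(T-1)/(|D|+1)\rfloor$. Hence, for regular $(T,q)$, no set of $q$ lags is more restrictive than $[q]$.
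\item[(ii)] Let $D\subseteq[q]$ and $\varepsilon>0$. Suppose that $c_s\ge0$, $\sum_{s\in D}c_s=1$, and $\sum_{s\in D}c_s\cos s\omega\ge-\varepsilon$ for all $\omega$. Then $\nu(T,D)\le3\sqrt\varepsilon\,(T+q)$.
\item[(iii)] For $D=\{1,4,9,\dots\}$, we have $\nu(T,D)=o(T)$.
\end{itemize}
\end{theorem}

By (\ref{eq:set}), part (iii) contains the theorem of Furstenberg \cite{Fur} and S\'ark\"ozy \cite{Sar} that a subset of $[T]$ without square differences has size $o(T)$. The polynomials in (ii), and the argument that produces them for the squares, come from Kamae and Mend\`es France \cite{KM}. The new step is the passage from sets to subspaces, on which the autocovariances need not vanish.

\textbf{Extension to Weighted Objective Functions.}
The convergence proof in \cite{MM} uses the semidefiniteness of $A_2,\dots,A_q$ through the inequality $\sum_s(z^\top A_sz)A_s\succeq0$. Including lag zero with a suitable weight secures such an inequality for all data.

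\begin{theorem}\label{thm:weights}
For $w_0,\dots,w_q\ge0$, the following are equivalent:
\begin{itemize}
\item[(a)] $\sum_{s=0}^qw_s\cos s\omega\ge0$ for all $\omega$;
\item[(b)] $\sum_{s=0}^qw_s(z^\top R_sz)R_s\succeq0$ for every sample, of any size, and every $z$;
\item[(c)] $F(x):=\sum_{s=0}^qw_s(x^\top R_sx)^2$ is convex for every sample, of any size.
\end{itemize}
\end{theorem}

Condition (a) is the one that makes kernel estimators of long-run covariance semidefinite \cite{NW}. It holds for the Bartlett weights $w_0=1/2$ and $w_s=1-s/(q+1)$, and for any $w_1,\dots,w_q$ once $w_0$ is large enough. The lag zero term is constant wherever the volatility constraint of (\ref{P}) is active.

\section{Numerical Illustrations}\label{sec:num}

The numbers in this section come from the formulas above. No market data are used.

First take $n=q=2$. By Theorem \ref{thm:main}, six observations never suffice. Seven do: the series
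\[
(3,2,1,0,-1,-2,-3)\qquad\text{and}\qquad(6,-1,-1,-8,-1,-1,6)
\]
give $R_0=\operatorname{diag}(28,140)$, $R_1=\operatorname{diag}(16,6)$ and $R_2=\operatorname{diag}(5,5)$.

The experiments in \cite{MM} cover February 2012 to June 2014, or roughly 600 trading days. For $T=606$, the largest admissible pools are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$q$&2&3&4&10&20\\\hline
crossing statistics (lags $1,\dots,q$)&201&151&121&55&28\\
portmanteau (lags $2,\dots,q$)&303&242 to 303&201&101&55
\end{tabular}
\end{center}
The choice $n=30$, $q=3$ made in \cite{MM} lies well inside the limit. For the same pool and period, (\ref{A}) is impossible when $q\ge20$. A pool of 500 assets with $q=3$ needs 2001 observations, which is about eight years of daily prices.

\section{Conclusion}\label{sec:con}

Semidefiniteness of the empirical autocovariance matrices limits the product of the number of assets and the number of lags, whatever the data. We found this limit, showed that it is essentially unchanged under strict definiteness, and estimated the violation that occurs beyond it. The limit concerns assumption (\ref{A}), which is a sufficient condition for convexity; Theorem \ref{thm:weights} gives convex objectives that do not need it.

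Three points are not settled. For even $n$ and $q>2n+1$, we know $T_*(n,q)$ only up to the error in Theorem \ref{thm:main}. For odd $q$, the portmanteau limit lies between two different bounds. The constant in (\ref{eq:asym}) is known only to lie between $1/2$ and $1$.

\newpage
\section{Appendix}

We use two elementary identities. First, if $N\ge2$ and $\sin N\beta=0$, then
\begin{equation}\label{eq:trig}
2(\cos\omega-\cos\beta)\sum_{s=1}^{N-1}\sin(s\beta)\cos s\omega
=\sin\beta\,(1-\cos N\beta\cos N\omega).
\end{equation}
To see this, expand $2\cos\omega\cos s\omega=\cos(s+1)\omega+\cos(s-1)\omega$. For $0<j<N$, the coefficient of $\cos j\omega$ on the left is $\sin(j-1)\beta+\sin(j+1)\beta-2\cos\beta\sin j\beta=0$. The terms $j=0$ and $j=N$ give the right side.

Second, let $\Omega_L$ be the grid $(2\pi/L)\Z$ modulo $2\pi$. If $v\in\R^T$ and $L\ge T+s$, then
\begin{equation}\label{eq:quad}
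r_s(v)=\frac1L\sum_{\omega\in\Omega_L}|\hat v(\omega)|^2\cos s\omega,
\end{equation}
since the summand is a trigonometric polynomial of degree less than $L$ with constant term $r_s(v)$.

\subsection{Proof of Lemma \ref{lem:key}.}
\begin{proof}
(i) Put $L=(m+1)N$. Let $E$ be the space of real sequences on $\Z$ with $v_{t+L}=(-1)^{m+1}v_t$, equipped with $\langle u,v\rangle=\sum_{t=1}^Lu_tv_t$. The shift $(Sv)_t=v_{t+1}$ is orthogonal on $E$. Since $e^{iL\theta}=(-1)^{m+1}$, its eigenvalues are the $L$ distinct numbers $e^{i\omega}$ with $\omega\in\theta+\Omega_L$. Define
\[
M:=\frac12\sum_{s=1}^q\sin(s\theta)(S^s+S^{-s}),\qquad
\Delta:=S+S^{-1}-2\cos\theta\,I,\qquad G:=I+S^N.
\]
These operators and their transposes commute. By (\ref{eq:trig}) with $\beta=\theta$,
\begin{equation}\label{eq:op}
M\Delta=\frac{\sin\theta}2\,GG^\top,
\end{equation}
and the eigenvalues of $M$ are the values on $\theta+\Omega_L$ of
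\[
p(\omega)=\frac{\sin\theta\,(1+\cos N\omega)}{2(\cos\omega-\cos\theta)}.
\]
On $[-\pi,\pi]$, the polynomial $p$ is positive exactly when $|\omega|<\theta$. It vanishes exactly when $e^{iN\omega}=-1$; this includes $\omega=\pm\theta$, where the numerator has a double zero. The points $\pm\theta$ are $m+1$ grid steps apart. Hence $M$ has exactly $m$ positive eigenvalues, and
\[
K:=\ker M=\ker G=\{v\in E\mid v_{t+N}=-v_t\text{ for all }t\}.
\]
It follows that, for a subspace $U\subseteq E$,
\begin{equation}\label{eq:inertia}
\langle v,Mv\rangle\ge0\text{ on }U\ \text{ and }\ U\cap K=\{0\}\qquad\Longrightarrow\qquad\dim U\le m.
\end{equation}
Indeed, a larger $U$ contains some $v\ne0$ orthogonal to the eigenvectors of the $m$ positive eigenvalues. Then $\langle v,Mv\rangle\ge0$ forces $v\in K$.

Embed $\R^T$ in $E$ by setting $v_t=0$ for $T<t\le L$. Since $L-T\ge N$, we have $\langle v,Mv\rangle=Q(v)$ on $\R^T$. Moreover $\R^T\cap K=\{0\}$, because an element of $K$ with $N$ consecutive zeros is zero. Now (\ref{eq:inertia}) gives (i).

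(ii) We construct below a vector $u\in E$ such that
\begin{equation}\label{eq:u}
u\perp K,\qquad(Gu)_t=1\ \text{ for }t\in[T],\qquad\langle u,\Delta u\rangle>0.
\end{equation}
Given such a $u$, write $u=G^\top y$ and put $w=\Delta y$. By (\ref{eq:op}),
\[
Mw=\frac{\sin\theta}2\,Gu,\qquad\langle w,Mw\rangle=\frac{\sin\the2}{2}\langle u,\Delta u\rangle>0.
\]
Let $V\subseteq\Hc_T$ be a subspace on which $Q\ge0$. For $v\in V$, the number $\langle v,Mw\rangle$ is a multiple of $\sum_tv_t=0$. Therefore
\[
\langle v+aw,M(v+aw)\rangle=Q(v)+a^2\langle w,Mw\rangle\ge0.
\]
If $v+aw\in K$, this identity gives $a=0$, and then $v=0$. So $U=V+\R w$ has dimension $\dim V+1$ and satisfies the hypotheses of (\ref{eq:inertia}). Thus $\dim V\le m-1$. Diagonalizing $Q$ on $\Hc_T$, which has dimension $T-1$, gives the equivalent statement.

It remains to construct $u$. Note that
\[
\langle u,\Delta u\rangle=4\sin^2(\theta/2)\|u\|^2-\|Su-u\|^2.
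\]
If $m$ is odd, the constant sequence $u=1/2$ lies in $E$ and satisfies (\ref{eq:u}).

Let $m$ be even. Define $u^0\in E$ by
\[
u^0_t=b_j:=\frac12\Big(1-\frac{(-1)^j}{m+1}\Big)\qquad\text{for }jN<t\le(j+1)N,\quad j=0,\dots,m.
\]
Since $\sum_j(-1)^jb_j=0$, we have $u^0\perp K$. Since $b_j+b_{j+1}=1$, we have $(Gu^0)_t=1$ for $t\in[mN]$. In one period, $u^0$ has $m$ jumps of size $1/(m+1)$ and one jump, from $b_m$ to $-b_0$, of size $m/(m+1)$. The squares of these jumps sum to $\sigma:=m/(m+1)$. The jumps are $N$ steps apart, so
\[
\|S^du^0-u^0\|^2=d\sigma\quad(0\le d\le N),\qquad
\|u^0\|^2=N\sum_jb_j^2=\frac{N(m+2)\sigma}4.
\]
Put $J=mN+1-T\in[N]$ and $u=\frac1J\sum_{i=0}^{J-1}S^iu^0$. The first two conditions in (\ref{eq:u}) hold, because $K$ is shift invariant and $T+J-1=mN$. Next, $Su-u=(S^Ju^0-u^0)/J$ gives $\|Su-u\|^2=\sigma/J$. Also,
\[
\|u\|^2=\|u^0\|^2-\frac1{2J^2}\sum_{i,i'=0}^{J-1}|i-i'|\sigma
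=\frac{N(m+2)\sigma}4-\frac{(J^2-1)\sigma}{6J}>\frac{N(m+1)\sigma}4.
\]
Concavity of the sine on $[0,\pi/4]$ gives $\sin(\theta/2)\ge\sqrt2/N$. Hence
\[
\langle u,\Delta u\rangle>\sigma\Big(\frac{2(m+1)}N-\frac1J\Big)\ge0,
\]
where the last inequality is the regularity of $(T,q)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
(i) Applying (\ref{eq:set}) to $B=\{1,N+1,\dots,nN+1\}$ gives $T_*\le nN+1$. Suppose that (\ref{A}) holds for some $T\le nN$. Then $m\le n$, while Lemma \ref{lem:key}(i) gives $n\le m$. So $m=n$, and Lemma \ref{lem:key}(ii) shows that $(T,q)$ is not regular. This means that $n$ is even and
\[
1\le nN+1-T<\frac N{2n+2},
\]
which also forces $q>2n+1$. Both claims follow.

(ii) By zero padding, it suffices to treat the smallest stated $T$. Choose times $1=t_0<\dots<t_n=T$ with gaps $N_j=t_{j+1}-t_j\ge N$, and constants $\Lambda,\eta_0,\dots,\eta_{n-1}$. For $a\in\R^{n+1}$ and $\varepsilon>0$, define $v=v_\varepsilon(a)\in\R^T$ by $v_{t_j}=a_j$ and
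\[
v_{t_j+i}=\varepsilon\big[\Lambda(a_j+a_{j+1})+\eta_j(N_j-2i)(a_j-a_{j+1})\big],\qquad0<i<N_j.
\]
The map $v_\varepsilon$ is linear and injective. For $s\in[q]$, the form $r_s(v_\varepsilon(a))$ has no term of order zero in $\varepsilon$. Its terms of order one come from the pairs $(t_j,t_j+s)$ and $(t_{j+1}-s,t_{j+1})$. Thus, as $\varepsilon\to0$, the quadratic form $\varepsilon^{-1}r_s(v_\varepsilon(a))$ converges to
\[
C_s(a):=\Lambda\sum_{j=0}^{n-1}(a_j+a_{j+1})^2+\sum_{j=0}^{n-1}\eta_j(N_j-2s)(a_j-a_{j+1})^2.
\]
The first sum vanishes only on multiples of $a^*=(1,-1,1,\dots)$. The condition $v_\varepsilon(a)\in\Hc_T$ defines a hyperplane in $\R^{n+1}$, which converges to $H=\{a\mid\sum_ja_j=0\}$. By compactness of the unit sphere, it is enough to make every $C_s$ positive definite on $H$.

If $n$ is even, take all $N_j=N$, all $\eta_j=0$ and $\Lambda=1$. Then $T=nN+1$, and $C_s$ is positive definite on $H$ because $a^*\notin H$.

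If $n\ge3$ is odd, take $N_0=N+1$ and all other gaps equal to $N$, so that $T=nN+2$. Let $\eta_0=1$, $\eta_1=-1$, and let the other $\eta_j$ be zero. At $a^*$, the second sum equals $4(N+1-2s)-4(N-2s)=4$. On the unit sphere, it is therefore positive near the two multiples of $a^*$, while the first sum is bounded away from zero elsewhere. So every $C_s$ is positive definite for large $\Lambda$.

(iii) Let $c\in\R^T$ be the alternating series in the statement. It lies in $\Hc_T$ because $n$ is odd. It also lies in the kernel of the symmetric bilinear form of $Q$. Indeed, its pairing with the unit vector at time $1+jN$ is zero, and for $0<i<N$ its pairing with the unit vector at time $1+jN+i$ is
\[
\tfrac12(-1)^j\big(\sin i\theta-\sin(N-i)\theta\big)=0.
\]
Let $V$ be the column space of a sample satisfying (\ref{A}), and suppose $c\notin V$. Then $Q\ge0$ on $V+\R c$, which has dimension $n+1$. Its vectors with $v_T=0$ form a subspace of $\Hc_{nN}$ of dimension at least $n$. This contradicts Lemma \ref{lem:key}(ii), since $(nN,q)$ is regular with $m=n$. Hence $c=Xx$ for some $x\ne0$. Finally, $x^\top R_sx=r_s(c)=0$ and $A_s\succeq0$ give $A_sx=0$ for $s\in[q]$.
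\end{proof}

\subsection{Proof of Corollary \ref{cor}.}
\begin{proof}
(i) The submatrix represents $Q$ on a $k$-dimensional subspace of $\Hc_T$. By Lemma \ref{lem:key}(ii), at most $m-1$ of its eigenvalues are nonnegative.

(ii) The forms $r_1,\dots,r_q$ vanish on the $(m-1)$-dimensional space of vectors in $\Hc_T$ supported on $1+N\Z$. If $n>T-m$, this space meets every $n$-dimensional subspace of $\Hc_T$ nontrivially. If $n\le T-m$, Lemma \ref{lem:key}(ii) provides a sample on whose column space $Q$ is negative definite, and no such portfolio exists for it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:port}.}
\begin{proof}
Let $m_1=\lceil T/(q+2)\rceil$ and $m_2=\lceil(T-1)/(q+2)\rceil$. There are $m_1+m_2$ times in $[T]$ congruent to $1$ or $2$ modulo $q+2$. Any two of them differ by $1$ or by at least $q+1$, so (\ref{eq:set}) gives the lower bound.

Now let $q=2q'$. Split $v\in\R^T$ into its subsequences $v'$ and $v''$ at odd and even times. Their lengths are $T_1=\lceil T/2\rceil$ and $T_2=\lceil(T-1)/2\rceil$, and
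\[
r_{2s}(v)=r_s(v')+r_s(v''),\qquad\Big\lceil\frac{T_i}{q'+1}\Big\rceil=m_i.
\]
The hypothesis gives $(q'+1)^2\le T-1\le2T_i$, so both pairs $(T_i,q')$ are regular. Take the direct sum of the two negative definite subspaces given by Lemma \ref{lem:key}(ii). It lies in $\Hc_T$ and has dimension $T-m_1-m_2$, and the form
\[
\sum_{s=1}^{q'}\sin\Big(\frac{s\pi}{q'+1}\Big)r_{2s}
\]
is negative definite on it. A subspace of $\Hc_T$ on which $r_2,\dots,r_q\ge0$ meets it only in zero, and so has dimension at most $m_1+m_2-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:viol}.}
\begin{proof}
(i) In this part let $N=h+1$ and $\beta=2\pi/N\in(0,\pi)$. For $1\le s\le N-1$, put
\[
c_s:=N-s+\frac{\sin s\beta}{\sin\beta}=N-s-\frac{\sin(N-s)\beta}{\sin\beta}.
\]
The inequality $|\sin j\beta|\le j\sin\beta$ gives $c_s\ge0$. Also $c_{N-1}=0$ and $2\sum_sc_s=Nh$. By the formula for the Fej\'er kernel and (\ref{eq:trig}),
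\begin{align*}
g(\omega):=N+2\sum_{s=1}^{N-2}c_s\cos s\omega
&=\frac{1-\cos N\omega}{1-\cos\omega}+\frac{1-\cos N\omega}{\cos\omega-\cos\beta}\\
&=\frac{(1-\cos\beta)(1-\cos N\omega)}{(1-\cos\omega)(\cos\omega-\cos\beta)}.
\end{align*}
Hence $g\le0$ for $\beta\le|\omega|\le\pi$.

Let $l=\lceil(T-2)/N\rceil$ and $L=(l+1)N\ge T+N-2$. The points of $\Omega_L$ in $(-\beta,\beta)$ are $2\pi j/L$ with $|j|\le l$. For $v\in\Hc_T$ we have $\hat v(0)=0$, so the vanishing of $\hat v$ at all these points imposes at most $2l$ real linear conditions. Since $n>2l$, the column space of $X$ contains a nonzero $v$ satisfying them. By (\ref{eq:quad}),
\[
Nr_0(v)+2\sum_{s=1}^{N-2}c_sr_s(v)=\frac1L\sum_{\omega\in\Omega_L}g(\omega)|\hat v(\omega)|^2\le0.
\]
Therefore $r_s(v)\le-r_0(v)/h$ for some $1\le s\le h-1\le q$.

(ii) Put $\ell=2h+1$, $L=\ell P$ and $\mathcal A=\{1,1+\ell,\dots,1+(P-1)\ell\}$. The residues $ja$ modulo $L$, for $a\in\mathcal A$ and $0<|j|\le h$, are nonzero and distinct. Indeed, $ja\equiv j$ modulo $\ell$, which determines $j$. Since $j$ is coprime to $L$, the residue then determines $a$.

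Let $\lambda_j=1-j/(h+1)$. For $a\in\mathcal A$, define vectors in $\Hc_L$ by
\[
y^a_t=\sum_{j=1}^h\sqrt{\lambda_j}\cos\frac{2\pi jat}L,\qquad
z^a_t=\sum_{j=1}^h\sqrt{\lambda_j}\sin\frac{2\pi jat}L.
\]
The $2hP$ sinusoids in these sums are mutually orthogonal and have equal norms. If $S$ is the cyclic shift on $\R^L$, they are eigenvectors of $(S^s+S^{-s})/2$, with eigenvalues $\cos(2\pi jas/L)$. No sinusoid occurs in two of the $2P$ vectors $y^a,z^a$. These vectors are therefore orthogonal both for the inner product and for the form $\langle v,S^sv\rangle$. For $v=y^a$ or $v=z^a$,
\[
\frac{\langle v,S^sv\rangle}{\|v\|^2}
=\frac{\sum_j\lambda_j\cos(2\pi jas/L)}{\sum_j\lambda_j}\ge\frac{-1/2}{h/2}=-\frac1h,
\]
because the Fej\'er kernel $1+2\sum_j\lambda_j\cos j\omega$ is nonnegative. The same bound thus holds on the span of the $2P$ vectors.

Restrict this span to the vectors whose last $q$ entries vanish. The result has dimension at least $2P-q\ge n$, and on it $r_s(v)=\langle v,S^sv\rangle$ for $s\le q$. Padding to length $T$ gives $\delta(n,q,T)\le1/h$.

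For (\ref{eq:asym}), note that $n\to\infty$. Apply (i) with $h=\lceil2T/(n-2)\rceil\sim2T/n$. This is allowed because eventually $h\le q$, and $2\lceil(T-2)/(h+1)\rceil<2T/h+2\le n$. For the upper bound, the prime number theorem gives a prime $P\ge(n+q)/2$ with $P\sim n/2$, and a prime $2h+1\le T/P$ with $2h+1\sim T/P$. Then $h\sim T/n\le q/3=o(P)$, so (ii) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sets}.}
\begin{proof}
(i) Select times greedily from left to right. Each selected time excludes at most $|D|$ later ones, so at least $\lceil T/(|D|+1)\rceil$ times are selected. Now use (\ref{eq:set}) and (\ref{eq:nu}).

(ii) Let $L=T+q$ and $g(\omega)=\varepsilon+\sum_{s\in D}c_s\cos s\omega$. Then $g\ge0$, $g(0)\ge1$, and the mean of $g$ on $\Omega_L$ is $\varepsilon$. By Markov's inequality, the symmetric set $Z=\{\omega\in\Omega_L\mid g(\omega)>\sqrt\varepsilon\}$ has at most $\sqrt\varepsilon L$ elements.

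Let $V$ be a subspace on which $r_s\ge0$ for all $s\in D$. Let $V'$ consist of those $v\in V$ with $\hat v=0$ on $Z$. Since $Z$ is symmetric, this imposes at most $|Z|$ real conditions, so $\dim V\le\dim V'+\sqrt\varepsilon L$.

For a unit vector $v\in V'$, the weights $\mu(\omega)=|\hat v(\omega)|^2/L$ form an even probability distribution on $\Omega_L$. For any $\omega_0\in\Omega_L$, evenness and (\ref{eq:quad}) give
\begin{align*}
\mu(\omega_0)\le\sum_\omega\mu(\omega)g(\omega-\omega_0)
&=\varepsilon+\sum_{s\in D}c_sr_s(v)\cos s\omega_0\\
&\le\varepsilon+\sum_{s\in D}c_sr_s(v)=\sum_\omega\mu(\omega)g(\omega)\le\sqrt\varepsilon.
\end{align*}
So the real and imaginary parts of $v\mapsto\hat v(\omega_0)$ are linear functionals on $V'$, each of squared norm at most $\sqrt\varepsilon L$. For an orthonormal basis $(v^i)$ of $V'$, it follows that
\[
\dim V'=\frac1L\sum_{\omega_0\in\Omega_L}\sum_i|\widehat{v^i}(\omega_0)|^2\le2\sqrt\varepsilon L.
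\]
Hence $\dim V\le3\sqrt\varepsilon L$.

(iii) By (ii), it suffices to find, for each $\varepsilon>0$, a finite convex combination of the functions $\cos j^2\omega$, $j\ge1$, that exceeds $-\varepsilon$ everywhere. Suppose there is none. Separating their convex hull from the open convex set $\{f\in C(\R/2\pi\Z)\mid f>-\varepsilon\}$ gives a probability measure $\mu$ with $\int\cos j^2\omega\,d\mu\le-\varepsilon$ for all $j\ge1$.

Choose an integer $b\ge1$ such that the set
\[
Y=\{\omega\mid\omega/2\pi\in\mathbb Q,\ b\omega\notin2\pi\Z\}
\]
has $\mu(Y)<\varepsilon$. Consider the averages $J^{-1}\sum_{j=1}^J\cos(b^2j^2\omega)$. They tend to zero when $\omega/2\pi$ is irrational, by Weyl's equidistribution theorem. They equal one when $b\omega\in2\pi\Z$, and they are at least $-1$ on $Y$. By Fatou's lemma, the lower limit of their integrals is at least $-\mu(Y)>-\varepsilon$, a contradiction.
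\end{proof}

\subsection{Proof of Theorem \ref{thm:weights}.}
\begin{proof}
Let $W(\omega)=\sum_sw_s\cos s\omega$. For real $u$ and $v$, the functions $|\hat u|^2$ and $|\hat v|^2$ are even, so
\[
\sum_sw_sr_s(u)r_s(v)=\frac1{4\pi^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi
W(\omega-\omega')|\hat u(\omega)|^2|\hat v(\omega')|^2\,d\omega\,d\omega'.
\]
Taking $u=Xz$ and $v=Xx$ shows that (a) implies (b). Next,
\[
\nabla^2F(x)=4\sum_sw_s(x^\top R_sx)R_s+8\sum_sw_s(R_sx)(R_sx)^\top,
\]
so (b) implies (c).

Assume (c), and fix $0<\omega<\pi$. Let $u$ consist of $(\cos t\omega)_{t=1}^J$ followed by its negative. Let $v$ consist of $J$ entries $1$ followed by $J$ entries $-1$. Place these zero-sum series on time intervals more than $q$ apart, and use them as the two columns of $X$. Then $R_s=\operatorname{diag}(r_s(u),r_s(v))$, and
\[
0\le\frac{d^2}{d\tau^2}F(1,\tau)\Big|_{\tau=0}=4\sum_sw_sr_s(u)r_s(v).
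\]
As $J\to\infty$, we have $r_s(u)/J\to\cos s\omega$ and $r_s(v)/(2J)\to1$. Hence $W(\omega)\ge0$, and (a) follows by continuity and evenness.
\end{proof}

\end{document}
```

One typographical correction to the source above: in the proof of Lemma 2.1(ii), `\frac{\sin\the2}{2}` should read `\frac{\sin\theta}{2}`.
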